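# A SHORT PROOF OF THE HODGES–LEHMANN RESULT ON ADMISSIBLE MINIMAX ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] used the Cramér-Rao inequality to solve five problems of estimation with quadratic loss, concerning the normal, Poisson, chi-square and binomial distributions. Their main result is that in each problem a certain linear estimate from $n$ observations is admissible, and is the only minimax estimate from those observations. Further, it remains minimax among sequential procedures whose expected sample size never exceeds $n$, and admissible among those of them whose sample size is bounded. They did not obtain admissibility without this bound.

We give a short proof of the whole result, and the bound is not needed. The statement labelled theorem 1 in [1] is a formal reduction, which takes the two hard steps as hypotheses. It is proved in one line in remark (ii) below, and for that line we claim no improvement.

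For samples of fixed size, the work of Girshick and Savage [2], Karlin [3] and Cheng [4] replaced the five separate arguments by one criterion for exponential families. The simplest proofs of it known to us are of two kinds. The first [5, section 5.2] differentiates the bias of an arbitrary estimate, applies the Cramér-Rao inequality, and shows that a nonlinear differential inequality has only one solution. To reach sequential procedures in this way one must add Wolfowitz's inequality [6] and verify its regularity conditions; in [1] a truncation argument is needed as well. The second, due to Brown and Hwang [7], applies the method of Blyth [8]. One forms a sequence of Bayes estimates and bounds their distance from the given estimate, the sample size being fixed.

The present proof consists of one integration by parts, followed by Fubini's theorem and Fatou's lemma. It uses no information inequality, differential inequality, Bayes estimate, Wald equation or truncation. In section 2 we give the proof and apply it to the five problems. In section 3 we observe that it already covers sequential sampling. The saving is in the result as a whole: a single case, such as the normal mean with fixed $n$, already takes only a few lines once the Cramér-Rao inequality is granted.

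The ingredients have earlier sources. The integral condition is that of Karlin and Cheng. The closest earlier argument is [7], from which we take the multiplication of an improper prior by the square of a slowly varying cutoff. The integration by parts is the one behind the van Trees inequality [9], [10], but we keep it as an identity. Passing through a weighted sum of loss and sample size goes back to Blyth [8], who treated the sequential normal problem among procedures with continuous risk. Related Bayes and minimax results for sequential estimation are in [11], [12], [13]. Our contribution is the arrangement of the proof, in which one square determines both the estimate and the sample size.

## 2. A risk identity and five problems with fixed sample size

Let $X_1,X_2,\dots$ be independent and nondegenerate, with common density

$$p_\eta(x)=e^{\eta x-\psi(\eta)} \tag{2.1}$$

with respect to a $\sigma$-finite measure $\mu$, where $\eta$ ranges over an open interval $J$. Primes denote derivatives in $\eta$. As is well known, and evident in the examples, $\psi$ is smooth, the mean is $\theta=\psi'$, and the variance is $V=\theta'>0$. We wish to estimate $\theta$.

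So as not to give the proof twice, we allow the sample size to be a statistic from the start. By an *experiment* we mean a $\sigma$-finite measure space $(\Omega,\nu)$ with real statistics $S$ and $N\ge0$ such that

$$L=e^{\eta S-N\psi(\eta)} \tag{2.2}$$

is a probability density for each $\eta\in J$. A sample of size $n$, with or without an independent randomizing variable, is an experiment with $N=n$ and $S=X_1+\dots+X_n$. A *procedure* $\delta$ is an experiment together with a real statistic $f$, the estimate. Write $R_\delta=E_\eta(f-\theta)^2$.

Fix a positive integer $n$ and constants $a,k$ with $m=n+k>0$. Let $\delta_0$ be the procedure which takes $n$ observations and uses the estimate $g=(S+a)/m$. Its mean squared error is

$$R_{\delta_0}=\frac{nV+(a-k\theta)^2}{m^2}. \tag{2.3}$$

Finally, put

$$w=e^{a\eta-k\psi(\eta)},\qquad K_\delta=m^2R_\delta+V\,E_\eta N .$$

**THEOREM 1.** *Suppose that $\int d\eta/w$ diverges at both ends of $J$. If a procedure $\delta$ satisfies $K_\delta\le K_{\delta_0}$ throughout $J$, then $N=n$ and $f=(S+a)/m$ almost everywhere.*

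**PROOF.** Let $t(\eta)$ be an indefinite integral of $1/w$. By hypothesis it increases from $-\infty$ to $\infty$. Hence, for $\epsilon>0$, the interval $I=\{\eta:|t|<1/\epsilon\}$ has compact closure in $J$. On $I$ put

$$\phi=1-\epsilon^2t^2,\qquad \lambda=w\phi^2 .$$

Fix a point of $\Omega$ and consider the following functions of $\eta$:

$$\rho=\lambda L,\qquad Y=m(f-\theta),\qquad Z=\rho'/\rho=S-N\theta+\lambda'/\lambda .$$

We have $(Y-Z)^2\rho=Y^2\rho+(Z-2Y)\rho'$. Integrate the last term by parts. The boundary term $(Z-2Y)\rho=\rho'-2Y\rho$ vanishes at the ends of $I$, because $\lambda$ and $\lambda'$ do. Also

$$(Z-2Y)'=h-NV,\qquad\text{where } h=2mV+(\lambda'/\lambda)'.$$

The function $h$ does not depend on the procedure or the observations. The product $h\lambda$ is bounded on $I$, since $\lambda(\lambda'/\lambda)'=2(uu''-u'^2)$ for the smooth function $u=\phi\sqrt w$. Thus

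$$\int_I (Y^2+NV)\rho\,d\eta=\int_I h\rho\,d\eta+\int_I (Y-Z)^2\rho\,d\eta . \tag{2.4}$$

Since $\lambda'/\lambda=a-k\theta+2\phi'/\phi$, we have $Y-Z=D-2\phi'/\phi$, where

$$D=(mf-S-a)+(N-n)\theta . \tag{2.5}$$

Now integrate (2.4) with respect to $\nu$ and exchange the order of integration. This is legitimate because the first and last integrands are nonnegative, while $h\rho=h\lambda L$ is absolutely integrable. We obtain

$$\int_I\lambda K_\delta\,d\eta=\int_I h\lambda\,d\eta+\int_I w\,E_\eta(\phi D-2\phi')^2\,d\eta , \tag{2.6}$$

where both sides may be $+\infty$.

For $\delta_0$ we have $D=0$. As $\phi'=-2\epsilon^2t/w$ and $d\eta=w\,dt$, the last term of (2.6) is then $16\epsilon^4\int_{-1/\epsilon}^{1/\epsilon}t^2dt=32\epsilon/3$. Subtraction gives, for every procedure $\delta$,

$$\int_I\lambda\,(K_\delta-K_{\delta_0})\,d\eta+\frac{32\epsilon}{3}=\int_I w\,E_\eta(\phi D-2\phi')^2\,d\eta . \tag{2.7}$$

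If $K_\delta\le K_{\delta_0}$, the right side is at most $32\epsilon/3$. As $\epsilon\to0$, the interval $I$ increases to $J$, and $\phi\to1$, $\phi'\to0$ at each point. Fatou's lemma yields

$$\int_\Omega\int_J D^2\,wL\,d\eta\,d\nu=0 .$$

So at almost every point of $\Omega$, the expression (2.5) vanishes for almost every $\eta$. Since $\theta$ is strictly increasing in $\eta$, both $N-n$ and $mf-S-a$ are zero. ∎

**COROLLARY 1.** *Suppose that $\int d\eta/w$ diverges at both ends of $J$, and let the loss be $(f-\theta)^2/q(\theta)$, where $0<q<\infty$. Then $\delta_0$ is admissible among the procedures with $E_\eta N\le n$ for all $\eta$. If $R_{\delta_0}/q$ is constant, it is also the unique minimax procedure among them.*

**PROOF.** Such a procedure whose risk nowhere exceeds that of $\delta_0$ has $K_\delta\le K_{\delta_0}$, and so agrees with $\delta_0$. If the risk of $\delta_0$ is constant, every other such procedure must therefore exceed that constant somewhere. ∎

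**Remarks.** (i) Uniqueness means that $N=n$ and $f=g$ with probability one. No appeal to sufficiency or completeness is needed. No regularity of $f$ is needed either, since $f$ is a constant in the only step which involves differentiation.

(ii) Theorem 1 of [1] concerns squared error in an arbitrary family. Let $i(\theta)$ be the Fisher information, let $b_f$ and $R_f$ be the bias and risk of $f$, and put $C_b=b^2+(1+db/d\theta)^2/i$. The hypotheses are that $C_{b_f}\le R_f$ for every $f$, with equality for $g$, and that $b_g$ is the only bias function $b$ with $C_b\le C_{b_g}$ everywhere. The conclusion is that $g$ is admissible. Indeed, if $R_f\le R_g$, then

$$C_{b_f}\le R_f\le R_g=C_{b_g},$$

so $b_f=b_g$, the two ends agree, and $R_f=R_g$. This is the argument of [1] in condensed form. Its corollaries follow because division by $q$ preserves comparisons of risk, and an admissible estimate of constant risk is minimax. The labor in [1] lies in verifying the hypotheses, and we use neither the reduction nor those verifications.

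We turn to the five problems. In each it suffices to identify $w$ and to read off from (2.3) that the risk is constant. Corollary 1 then shows that $g$ is admissible and is the unique minimax estimate.

*Problem 1.* The $X_i$ are normal with mean $\theta$ and variance 1, and $q=1$. Here $\eta=\theta$ ranges over the whole line. With $a=k=0$ we have $w=1$, and $g=S/n$ has risk $1/n$.

*Problem 2.* The $X_i$ are Poisson with mean $\theta$, and $q=V=\theta$. Here $\eta=\log\theta$ ranges over the whole line. Again $a=k=0$ gives $w=1$, and $g=S/n$ has risk $1/n$.

*Problem 3.* Each $rX_i/\theta$ has the chi-square distribution with $r$ degrees of freedom, and $q=\theta^2$. Here $\eta=-r/(2\theta)$ ranges over $(-\infty,0)$, while $\psi=(r/2)\log\theta$ and $V=2\theta^2/r$. Take $a=0$, $k=2/r$. Then $w=1/\theta=2|\eta|/r$, so the integral diverges at both ends. The estimate $g=S/(n+2/r)$ has risk $2/(nr+2)$. For $r=1$ it is the estimate $S/(n+2)$ of [1].

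*Problem 4.* The $X_i$ are Bernoulli with mean $0<\theta<1$, and $q=V=\theta(1-\theta)$. Here $\eta=\log[\theta/(1-\theta)]$ ranges over the whole line. With $a=k=0$ we have $w=1$, and $g=S/n$ has risk $1/n$.

*Problem 5.* The $X_i$ are as in problem 4, but $q=1$. Take $a=\sqrt n/2$, $k=\sqrt n$. Since $\psi=-\log(1-\theta)$, we have $w=[\theta(1-\theta)]^{\sqrt n/2}\le1$, and the integral diverges at both ends. The estimate $g=(S+\sqrt n/2)/(n+\sqrt n)$ has risk

$$\frac{n\theta(1-\theta)+n(\tfrac12-\theta)^2}{(n+\sqrt n)^2}=\frac1{4(\sqrt n+1)^2}.$$

## 3. The same problems with sequential sampling

Let $U$ be a randomizing variable, independent of the $X_i$, whose distribution $Q$ does not depend on $\eta$. A *sequential procedure* stops after $N$ observations, where $P_\eta(N<\infty)=1$ for all $\eta$, and where, for $j=0,1,\dots$, the event $N=j$ has the form $(U,X_1,\dots,X_j)\in A_j$ with $A_j$ measurable. Its estimate is a measurable function of the outcome $(U,X_1,\dots,X_N)$. We need only the familiar fact that stopping does not alter the form of the likelihood.

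**LEMMA 1.** *The outcome of a sequential procedure is an experiment in the sense of (2.2), with $S=X_1+\dots+X_N$.*

**PROOF.** Let $\Omega$ be the disjoint union of the $A_j$, and let $\nu$ equal $Q\times\mu^j$ on $A_j$. The outcome lies in $\Omega$ with probability one, and its density on $A_j$ is $p_\eta(x_1)\cdots p_\eta(x_j)=e^{\eta S-j\psi(\eta)}$. ∎

**THEOREM 2.** *In each of problems 1–5, the procedure which takes $n$ observations and uses $g$ is admissible, and is the unique minimax procedure, among all sequential procedures satisfying*

$$E_\eta N\le n\quad\text{for all }\eta\in J, \tag{3.1}$$

*whether or not they are randomized or bounded.*

**PROOF.** By lemma 1, corollary 1 applies. Its hypotheses were checked in section 2. ∎

The procedures of fixed size $n$, and the bounded procedures satisfying (3.1), form smaller classes which contain $\delta_0$. Theorem 2 therefore includes the result of Hodges and Lehmann described in section 1, together with the unbounded case of admissibility which their argument did not reach.
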